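\documentclass{article}
\usepackage[top=1in,bottom=1.1in,left=1in,right=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CAT}{\operatorname{CAT}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{``Lion-Man'' without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L\'opez-Acedo, Nicolae and Pi\k{a}tek proved that a lion who runs straight at the man wins their discrete game in every compact, strongly convex subset of a uniquely geodesic space. We show that strong convexity cannot be removed, even if there are many lions and they use arbitrary strategies. We construct a compact uniquely geodesic space of topological dimension two in which, for suitable starting points and small steps, the man keeps a positive distance from any given finite number of lions. No such space has dimension one. Nor can it be planar: in a compact uniquely geodesic space that embeds topologically in the plane, one lion can always get arbitrarily close to the man, although running straight at him can fail even on a disc.
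\end{abstract}

{\small {\sl Keywords}: Uniquely geodesic space, lion and man game, strong convexity, fixed point property, cop number.}

\section{Introduction}

In Rado's problem, a lion chases a man around a circular arena, and the two have the same maximum speed. Besicovitch found that the man can avoid capture forever (see \cite{Li86}). He cannot, however, stop the lion from coming arbitrarily close, and it is natural to ask which features of the arena are responsible for this. In this paper we ask whether compactness and uniqueness of geodesics are enough.

Let $A$ be a convex subset of a uniquely geodesic space, let $D>0$, and let $L_0,M_0\in A$ be the starting points of the lion and the man. In the {\it Lion-Man game} of \cite{ABG10,LNP}, the next position $L_{i+1}$ of the lion is the point of $[L_i,M_i]$ at distance $\min\{D,d(L_i,M_i)\}$ from $L_i$, while the man picks any $M_{i+1}\in A$ with $d(M_i,M_{i+1})\le D$. The sequence $(d(L_{i+1},M_i))$ is nonincreasing, and the lion wins if its limit is $0$.

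We also consider the {\it free game} with $k$ lions. At step $i+1$, the $j$th lion moves from $L_i^j$ to any point $L_{i+1}^j\in A$ within distance $D$, and then the man moves as before. All players see all previous moves. The lions win if
\[\inf_{i,j} d(L^j_{i+1},M_i)=0.\]
We say that {\it $k$ lions suffice} in $A$ if they have a winning strategy for every $D>0$ and all starting points. In particular, if the lion always wins the Lion-Man game, then one lion suffices.

Alexander, Bishop and Ghrist \cite{ABG10} showed that the lion wins the Lion-Man game in compact $\CAT(0)$ spaces. L\'opez-Acedo, Nicolae and Pi\k{a}tek \cite[Theorem 1.1]{LNP} replaced the curvature bound by {\it strong convexity}, which asks that every local geodesic in the convex set $A$ be a geodesic. For nonempty, closed, strongly convex subsets of complete, locally compact, uniquely geodesic spaces, they proved that compactness, the fixed point property for continuous mappings and the success of the lion are equivalent. Strong convexity amounts to the betweenness property \cite[Proposition 2.4]{LNP}. The same property underlies the capture theorem of Yufereva \cite{Yuf} and, in a uniform version, that of Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN}, which needs neither compactness nor uniqueness of geodesics.

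There are reasons to expect this hypothesis to be superfluous in \cite{LNP}. It is not needed for the equivalence between compactness and the fixed point property \cite[Theorem 3.5]{LNP}. Moreover, by a theorem of Burago and Ivanov \cite[Theorem 1.2]{BI}, it holds automatically in uniquely geodesic polyhedra whose cells are taken from smooth, strictly convex normed spaces. Even if running straight at the man were to fail, one might hope that a better strategy would succeed. Our main result shows that this is not so.

\begin{theorem}\label{mainthm}
\leavevmode
\begin{itemize}
\item[(i)] There is a uniquely geodesic space, homeomorphic to a closed disc, in which the man wins the Lion-Man game for suitable starting points and every $D<1$.
\item[(ii)] For every $k\ge1$ there is a uniquely geodesic space of diameter less than $100$, homeomorphic to a finite two-dimensional complex, in which, for suitable starting points, the man can ensure in the free game with $k$ lions that $d(L_i^j,M_i)\ge1$ for all $i,j$. In particular, he wins for every $D<1$.
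\item[(iii)] There is a compact uniquely geodesic space of topological dimension two in which no finite number of lions suffices.
\end{itemize}
All these spaces have the fixed point property for continuous mappings.
\end{theorem}

The space in (iii) has infinite cop number in the sense of Mohar \cite{Moh}. The first compact geodesic spaces with this property, among them a $3$-sphere, were constructed by Georgakopoulos \cite{Geo}. His constructions rest on graphs of large cop number and on a way of filling in holes that leaves the existing distances unchanged. Such a filling preserves every pair of distinct geodesics with common endpoints. To make geodesics unique one has to create shortcuts, and the difficulty is to do this without helping the lions.

Dimension two is the least possible in Theorem \ref{mainthm} (see Proposition \ref{prop-dim}). Our second result shows that the spaces in (ii) and (iii) cannot be planar. It recovers the equivalence from \cite{LNP} for planar sets without strong convexity, provided that the lion may choose his strategy. By Theorem \ref{mainthm}(i), this proviso is necessary.

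\begin{theorem}\label{thm-planar}
Let $A$ be a nonempty, closed and convex subset of a complete, locally compact, uniquely geodesic space, and suppose that $A$ is homeomorphic to a subset of the plane. Then the following are equivalent:
\begin{itemize}
\item[(i)] $A$ is compact;
\item[(ii)] $A$ has the fixed point property for continuous mappings;
\item[(iii)] one lion suffices in the free game played in $A$.
\end{itemize}
\end{theorem}

For comparison, the bound obtained in \cite{Moh} for compact geodesic surfaces of genus zero, with no uniqueness assumption, is three pursuers.

In Section \ref{sec-sheet} we endow a pentagon with a small perturbation of the $\ell_1$ metric and study distance functions along its boundary. In Section \ref{sec-gluing} we glue copies of it according to an oriented graph, and we prove that the result is uniquely geodesic when the graph has girth at least $8$. Section \ref{sec-game} contains the strategy of the man and the proof of Theorem \ref{mainthm}. Section \ref{sec-planar}, which is independent of the construction, is devoted to Theorem \ref{thm-planar}.

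\section{Geodesics and distance functions in a pentagon}\label{sec-sheet}

Our reference for geodesic spaces is \cite{BH}. A {\it geodesic} is a distance-preserving mapping of a compact interval into a metric space. The space is {\it uniquely geodesic} if any two points $x,y$ are joined by exactly one geodesic, whose image is then denoted by $[x,y]$. A point $z$ is {\it between} $x$ and $y$ if $d(x,z)+d(z,y)=d(x,y)$. In a uniquely geodesic space this means that $z\in[x,y]$. In a compact uniquely geodesic space, geodesics depend continuously on their endpoints \cite[Chapter I, Lemma 3.12]{BH}, so the space is contractible. All statements about derivatives of Lipschitz functions are meant almost everywhere.

For $t\in[0,25]$ put
\[g(t)=-\tfrac56\min\{t,24\},\qquad h(t)=\max\{\tfrac23t,\,2t-32\},\qquad z_-(t)=(t,g(t)),\qquad z_+(t)=(t,h(t)),\]
and let $P=\{(t,s):0\le t\le25,\ g(t)\le s\le h(t)\}$. This is the pentagon with vertices
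\[o=(0,0),\qquad p=(24,-20),\qquad q=(25,-20),\qquad b=(25,18),\qquad (24,16).\]
Its horizontal section at height $s\in[-20,18]$ is an interval $[\kappa(s),25]$, where $\kappa$ decreases on $[-20,0]$ and increases on $[0,18]$.

The {\it weight} of a Lipschitz path $\gamma=(t,s)$ in $P$ is
\[W(\gamma)=\int \big(w(s)|t'|+a(t)|s'|\big),\qquad\text{where}\quad w(s)=1+\frac{\min\{s,0\}}{100},\quad a(t)=1+\frac{t^2}{10^5}.\]
Note that $4/5\le w\le1\le a\le 2$, $0\le w'\le1/100$ and $0\le a'\le1/2000$. Let $\delta(x,y)$ be the infimum of the weights of the paths from $x$ to $y$. Any two points can be joined in $P$ by one horizontal and one vertical segment, so $\delta$ is a metric and $\delta(x,y)\le2\|x-y\|_1$. The infimum is attained, by the Arzel\`a-Ascoli theorem and the lower semicontinuity of $W$.

\begin{lemma}\label{lemma-paths}
Let $x=(t_1,s_1)$ and $y=(t_2,s_2)$ be points of $P$ with $t_1\le t_2$. Up to reparametrization, there is exactly one path of least weight from $x$ to $y$, and both coordinates are monotone along it. Moreover:
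\begin{itemize}
\item[(i)] if $s_1\ge s_2$ or $s_1\ge0$, the path consists of the points $(\max\{t_1,\kappa(s)\},s)$, with $s$ running from $s_1$ to $s_2$, followed by a possibly degenerate horizontal segment;
\item[(ii)] if $x=p$ and $y=b$, the path passes through $q$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that a path joins two points of a line $t=t_0$ whose heights differ by $H\le38$, and that its largest deviation from this line is $m>0$. Its weight is at least $\frac85m+H(a(t_0)-m/2000)$, which exceeds the weight $Ha(t_0)$ of the vertical segment. For two points of a line $s=s_0$ at Euclidean distance $H\le25$, the corresponding estimate is $2m+H(w(s_0)-m/100)>Hw(s_0)$. These segments lie in $P$. Hence, along a path of least weight, each coordinate has connected level sets and is therefore monotone.

This settles the case $s_1=s_2$. Otherwise, let $I$ be the interval with endpoints $s_1,s_2$. A path from $x$ to $y$ with monotone coordinates is the graph $t=\theta(s)$, completed by horizontal segments, of a function $\theta$ on $I$ that does not decrease as $s$ runs from $s_1$ to $s_2$ and satisfies $\max\{t_1,\kappa\}\le\theta\le t_2$. Functions that agree almost everywhere give the same path. Integration by parts shows that its weight is
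\[w(s_2)t_2-w(s_1)t_1+\int_I\big(a(\theta(s))-\sgn(s_2-s_1)\,w'(s)\theta(s)\big)\,ds.\]
This is a strictly convex functional on a convex set, so the minimizer is unique.

In case (i) the integrand is increasing in $\theta(s)$, and $\theta=\max\{t_1,\kappa\}$ is one of the allowed functions. It is therefore the minimizer.

In case (ii) the function $u=25-\theta$ is nonnegative and nonincreasing on $[-20,18]$, so $\int_{-20}^{18}u\le2\int_{-20}^0u$. The weight of $\theta$ exceeds that of the constant function $25$ by at least
\[\frac1{100}\int_{-20}^0u-\frac1{2000}\int_{-20}^{18}u\ge0.\]
Thus the constant function, whose path passes through $q$, is the minimizer.
\end{proof}

Let $\eps=10^{-3}$ and endow $P$ with the metric
\[d(x,y)=\|x-y\|_1+\eps\,\delta(x,y).\]
Both summands are additive along a path of least weight. Conversely, a point between $x$ and $y$ for $d$ is also between them for $\delta$, so it lies on that path. Consequently, $(P,d)$ is uniquely geodesic, and its geodesics are the paths from Lemma \ref{lemma-paths}. In particular, $z_-$ and $z_+$ trace the segments $[o,q]$ and $[o,b]$.

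Write $\mu=d(o,p)$ and $\lambda=d(o,q)$. Since $\|b\|_1=43$ and $\|p\|_1=44$,
\begin{equation}\label{eq-lengths}
d(o,b)\le43(1+2\eps)<44\le\mu\le\lambda-1.
\end{equation}
Attach to $P$ at the point $b$ a segment of length $\lambda-d(o,b)$, which we call the {\it tail}, and let $q'$ be its free end. The resulting space $S$, called a {\it sheet}, is compact and uniquely geodesic. Its {\it sides} are the geodesics $\sigma_-,\sigma_+:[0,\lambda]\to S$ from $o$ to $q$ and from $o$ to $q'$, respectively. They meet only at $o$. By \eqref{eq-lengths}, $\sigma_+([\mu,\lambda])$ is contained in the tail.

Put $\rho_\pm(t)=d(o,z_\pm(t))$, so that $z_\pm(t)=\sigma_\pm(\rho_\pm(t))$. We have
\begin{equation}\label{eq-speed}
\|z_\pm'\|_1\le\rho_\pm'\le(1+2\eps)\|z_\pm'\|_1.
\end{equation}

The distance from a point need not be convex along a side. The following notion will take the place of convexity.

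\begin{definition}
Let $0\le\alpha\le\omega\le\lambda$. A $1$-Lipschitz function $f:[0,\lambda]\to\R$ is {\it of type $(\alpha,\omega)$} if
\begin{itemize}
\item[(a)] $f'=-1$ on $(0,\alpha)$;
\item[(b)] $f'<0$ on $(\alpha,\omega)$, and $f'>-1/4$ on $(\alpha,\omega)\cap(0,\mu)$;
\item[(c)] $f'>1/4$ on $(\omega,\lambda)$, and $f'=1$ on $(\omega,\lambda)\cap(\mu,\lambda)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lemma-source}
Let $x=(t_0,s_0)\in P$, $\kappa_-=\kappa(\min\{s_0,0\})$ and $\kappa_+=\kappa(\max\{s_0,0\})$. Then
\begin{itemize}
\item[(i)] $d(x,\sigma_-(\cdot))$ is of type $\big(\rho_-(\kappa_-),\,\rho_-(t_0)\big)$;
\item[(ii)] $d(x,\sigma_+(\cdot))$ is of type $\big(\rho_+(\kappa_+),\,\rho_+(\max\{\kappa_+,\min\{t_0,24\}\})\big)$.
\end{itemize}
If $x=\sigma_+(r_0)$ belongs to the tail, the two functions are of types $(0,\lambda)$ and $(r_0,r_0)$, respectively.
\end{lemma}

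\begin{proof}
Let $x\in P$. By Lemma \ref{lemma-paths}(i), $z_\pm(\kappa_\pm)\in[o,x]$, which gives (a) for both functions. Set
\[n_\pm(t)=\frac{1}{\|z_\pm'(t)\|_1}\,\frac{d}{dt}\|x-z_\pm(t)\|_1.\]
The derivative of $d(x,\sigma_\pm(\cdot))$ at $\rho_\pm(t)$ has the form $(n_\pm(t)+\eps m)/(1+\eps v)$ with $|m|\le2$ and $0\le v\le2$. It therefore differs from $n_\pm(t)$ by at most $4\eps$.

For $\kappa_-<t<t_0$ we have $\|x-z_-(t)\|_1=t_0-t+s_0-g(t)$. Hence $n_-(t)=-1/11$ if $t<24$, and $n_-(t)=-1$ if $t>24$. As $\rho_-(24)=\mu$, this gives (b). By Lemma \ref{lemma-paths}(i), the geodesic from $x$ to $q$ descends to $z_-(t_0)$ and then follows $\sigma_-$. The derivative is thus exactly $1$ beyond $\rho_-(t_0)$, and (i) follows.

For $t>\kappa_+$ we have $\|x-z_+(t)\|_1=|t_0-t|+h(t)-s_0$. Hence $n_+(t)=-1/5$ if $t<\min\{t_0,24\}$, $n_+(t)=1/3$ if $24<t<t_0$, and $n_+(t)=1$ if $t>t_0$. On the tail the derivative is exactly $1$. This proves (ii).

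If $x=\sigma_+(r_0)$ is in the tail, the first function differs by a constant from the one for $b$, and the second is $r\mapsto|r-r_0|$.
\end{proof}

\begin{lemma}\label{lemma-sum}
Let $f_1,f_2$ be of types $(\alpha_1,\omega_1)$ and $(\alpha_2,\omega_2)$. Then $f_1+f_2$ attains its minimum at
\[r^*=\max\{\alpha_1,\alpha_2,\min\{\omega_1,\omega_2\}\}.\]
If it also attains its minimum at $r$, then $f_i(r)=f_i(r^*)+|r-r^*|$ for some $i\in\{1,2\}$.
\end{lemma}

\begin{proof}
Let $F=f_1+f_2$ and $\alpha=\max\{\alpha_1,\alpha_2\}$, and assume that $\omega_1\le\omega_2$. By (a), $F'\le0$ on $(0,\alpha)$, and by (b), $F'<0$ on $(\alpha,r^*)$. On $(r^*,\lambda)$, condition (c) applies to $f_1$, and (b) or (c) applies to $f_2$. Hence $F'\ge0$ there, with strict inequality to the left of $\mu$. So $r^*$ is a minimum point, and $F$ is constant between $r^*$ and any other minimum point $r$.

If $r<r^*$, this forces $r^*=\alpha$, and one of the two functions has derivative $-1$ on $(r,r^*)$. If $r>r^*$, it forces $r^*\ge\mu$, and $f_1'=1$ on $(r^*,r)$.
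\end{proof}

The next lemma says that these functions keep their shape when they are carried across a sheet, in either direction.

\begin{lemma}\label{lemma-cross}
Let $f$ be of type $(\alpha,\omega)$. Then each of the two functions
\[f_\pm(r)=\min_{0\le r'\le\lambda}\big(f(r')+d(\sigma_\mp(r'),\sigma_\pm(r))\big)\]
is of type $(0,\omega_\pm)$ for some $\omega_\pm$. If $\alpha=0$, both are of type $(0,0)$.
\end{lemma}

\begin{proof}
Both functions are $1$-Lipschitz. By Lemma \ref{lemma-source},
\begin{equation}\label{eq-types}
\begin{aligned}
&d(z_+(t),\sigma_-(\cdot))\ \text{ is of type }\ (0,\rho_-(t)),\\
&d(z_-(t),\sigma_+(\cdot))\ \text{ is of type }\ (0,\rho_+(\min\{t,24\})).
\end{aligned}
\end{equation}
We can thus locate the minimum using Lemma \ref{lemma-sum}. If $\alpha\ge\rho_+(24)$, we get $f_-=f(\alpha)+d(\sigma_+(\alpha),\sigma_-(\cdot))$, and the assertion about $f_-$ follows from Lemma \ref{lemma-source}. When dealing with $f_-$ we may therefore assume that $\alpha<\rho_+(24)$.

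Define $t_1\le t_2$ by
\begin{align*}
\rho_-(t_1)&=\alpha, & \rho_-(t_2)&=\omega && \text{in the case of } f_+,\\
\rho_+(t_1)&=\alpha, & \rho_+(t_2)&=\min\{\omega,\rho_+(24)\} && \text{in the case of } f_-.
\end{align*}
For $t\in[0,25]$, let $t^*$ be the point of $[t_1,t_2]$ nearest to $t$. Lemma \ref{lemma-sum} gives
\begin{equation}\label{eq-cross}
f_\pm(\rho_\pm(t))=f(\rho_\mp(t^*))+d(z_\mp(t^*),z_\pm(t)).
\end{equation}
We show that $f_\pm$ is of type $(0,\omega_\pm)$ with $\omega_\pm=\rho_\pm(\min\{t_1,24\})$. This number is $0$ if $\alpha=0$.

On $[0,\rho_\pm(t_1)]$, the function $f_\pm$ differs by a constant from $d(z_\mp(t_1),\sigma_\pm(\cdot))$, so it has the required slopes by \eqref{eq-types}. On $[\rho_\pm(t_2),\lambda]$ it differs by a constant from $d(z_\mp(t_2),\sigma_\pm(\cdot))$; for $f_+$ this includes the tail, which is reached only through $b$. By \eqref{eq-types}, it satisfies (c) there.

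Finally, let $t_1<t<t_2$. Then $\rho_\pm(t)<\mu$, so we only need to check that $f_\pm'(\rho_\pm(t))>1/4$. The last term in \eqref{eq-cross} equals $(1+\eps a(t))(h(t)-g(t))$, and its derivative is at least $h'(t)-g'(t)$. If $t<24$, then $\rho_\mp(t)\in(\alpha,\omega)\cap(0,\mu)$, and $\rho_-',\rho_+'<2$ by \eqref{eq-speed}. Hence
\[f_\pm'(\rho_\pm(t))\ge\frac{\frac32-\frac14\cdot2}{2}=\frac12.\]
The case $t>24$ occurs only for $f_+$, and then
\[f_+'(\rho_+(t))\ge\frac{2-(1+2\eps)}{3(1+2\eps)}>\frac14.\qedhere\]
\end{proof}

\section{Uniquely geodesic complexes}\label{sec-gluing}

In what follows, graphs are simple, connected and locally finite, have at least one edge, and have an orientation on each edge. Paths, distances and girth refer to the underlying unoriented graph, with edges of length $1$. By the distance between two edges we mean the distance between their midpoints.

Given a graph $G$, take for each vertex $v$ a segment $J_v$ of length $\lambda$, with arc length parametrization $\sigma_v:[0,\lambda]\to J_v$, and put $q_v=\sigma_v(\lambda)$. For each edge $e=(u,v)$, oriented from $u$ to $v$, take a copy $S_e$ of the sheet and identify
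\[\sigma_-(r)\ \text{ with }\ \sigma_u(r),\qquad \sigma_+(r)\ \text{ with }\ \sigma_v(r),\qquad r\in[0,\lambda].\]
Denote the resulting set by $X(G)$. All copies of $o$ become a single point, still called $o$, and the points $q,q'$ of $S_e$ become $q_u,q_v$. For $x,y\in X(G)$, let $d(x,y)$ be the infimum of the sums $\sum d(x_{i-1},x_i)$ over all finite sequences from $x$ to $y$ in which consecutive points lie in a common sheet, each term being measured in such a sheet.

\begin{proposition}\label{prop-tree}
Let $T$ be a tree. Then $X(T)$ is a uniquely geodesic space in which the sheets are isometrically embedded. Moreover, for $x\in S_e$ and $y\in S_{e'}$:
\begin{itemize}
\item[(i)] if a vertex $v$ separates the midpoints of $e$ and $e'$, then $[x,y]$ meets $J_v$;
\item[(ii)] if the distance between $e$ and $e'$ is at least $4$, then $o\in[x,y]$.
\end{itemize}
\end{proposition}

\begin{proof}
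If $T$ is finite, $X(T)$ is built by successive gluings along the segments $J_v$. Such a gluing yields a metric space in which both pieces are isometrically embedded, and
\begin{equation}\label{eq-glue}
d(x,y)=\min_{z\in J_v}\big(d(x,z)+d(z,y)\big)
\end{equation}
whenever $x$ lies in one piece and $y$ in the other \cite[Chapter I, Lemma 5.24]{BH}. A finite sequence involves only finitely many sheets. So, for an arbitrary tree $T$, the space $X(T)$ is geodesic, and $X(T')$ is isometrically embedded in it for every subtree $T'$.

Suppose that a pendant edge is added to a finite tree $T'$ at a vertex $v$. Any excursion into the new sheet made by a geodesic with endpoints in $X(T')$ begins and ends in $J_v$. Since the sheet is uniquely geodesic, the excursion stays in $J_v$. By induction, every point of $X(T)$ between two points of $X(T')$ belongs to $X(T')$.

Now let $e=e_1,\dots,e_n=e'$ be the consecutive edges of a path, and let $v_i$ be the common vertex of $e_i$ and $e_{i+1}$. Put $f_i=d(x,\sigma_{v_i}(\cdot))$ for $1\le i\le n-1$. By Lemma \ref{lemma-source}, $f_1$ is of some type. By \eqref{eq-glue}, $f_{i+1}$ is obtained from $f_i$ by one of the two operations in Lemma \ref{lemma-cross}. Hence $f_2$ is of type $(0,\omega)$ for some $\omega$, and $f_i$ is of type $(0,0)$ for $i\ge3$.

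We prove by induction on $n$ that the geodesic from $x$ to $y$ is unique. For $n=1$ it stays in $S_e$, so this is clear. Let $n\ge2$, write $\sigma=\sigma_{v_{n-1}}$, and let $r^*$ be given by Lemma \ref{lemma-sum} for the functions $f_{n-1}$ and $d(y,\sigma(\cdot))$. Any geodesic from $x$ to $y$ stays in $S_{e_1}\cup\dots\cup S_{e_n}$. It therefore passes through some point $\sigma(r)$, and $r$ minimizes the sum of the two functions. By Lemma \ref{lemma-sum}, $\sigma(r^*)$ is between $x$ and $\sigma(r)$, or between $\sigma(r)$ and $y$. By the induction hypothesis, every point of $J_{v_{n-1}}$ is joined to $x$ and to $y$ by unique geodesics. Thus our geodesic passes through $\sigma(r^*)$, and its image is $[x,\sigma(r^*)]\cup[\sigma(r^*),y]$. This proves uniqueness, and (i) follows from \eqref{eq-glue}.

In case (ii) we have $n\ge5$. The function $f_3$ is of type $(0,0)$. Starting from $y$ instead of $x$, we see that $d(y,\sigma_{v_3}(\cdot))$ is of type $(0,\omega')$ for some $\omega'$. By Lemma \ref{lemma-sum}, their sum is minimal at $0$, so $o\in[x,y]$.
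\end{proof}

Let $G$ be a finite graph of girth at least $8$, and let $T$ be its universal covering tree, with the induced orientation. The covering induces a mapping $\pi:X(T)\to X(G)$ that sends sheets bijectively onto sheets. We call the points of $\pi^{-1}(x)$ the {\it lifts} of $x$. If $x\in S_e$, then each lift of $x$ lies in the sheet of some lift of $e$. Deck transformations act on $X(T)$ by isometries that fix $o$ and permute the lifts of each point transitively. By the assumption on the girth,
\begin{equation}\label{eq-girth}
\text{distinct lifts of an edge of $G$ are at distance at least $8$ in $T$.}
\end{equation}

\begin{theorem}\label{thm-unique}
If $G$ is a finite graph of girth at least $8$, then $X(G)$ is a compact uniquely geodesic space of diameter less than $100$, homeomorphic to a finite two-dimensional complex. Its sheets are isometrically embedded. For all $x,y\in X(G)$ and every lift $\tilde x$ of $x$,
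\begin{equation}\label{eq-lift}
d(x,y)=\min\{d(\tilde x,\tilde y):\tilde y\in\pi^{-1}(y)\}.
\end{equation}
\end{theorem}

\begin{proof}
The finite sequences that define $d$ can be projected, and can be lifted starting from $\tilde x$. This gives \eqref{eq-lift} with an infimum. The number $R=d(\tilde x,o)+d(o,\tilde y)$ does not depend on the lift $\tilde y$. By Proposition \ref{prop-tree}(ii) and \eqref{eq-girth}, at most one lift satisfies $d(\tilde x,\tilde y)<R$, and all others satisfy $d(\tilde x,\tilde y)=R$. So the infimum is attained and $d$ is a metric. If $\tilde y$ is a nearest lift, then $\pi([\tilde x,\tilde y])$ is a geodesic segment joining $x$ and $y$.

This segment does not depend on the choice of the nearest lift. Indeed, if $d(x,y)<R$, there is only one choice. If $d(x,y)=R$, then $[\tilde x,\tilde y]=[\tilde x,o]\cup[o,\tilde y]$, and the segments $[o,\tilde y]$ are images of one another under deck transformations.

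Let $z$ be between $x$ and $y$. Choose a lift $\tilde z$ nearest to $\tilde x$, and then a lift $\tilde y$ nearest to $\tilde z$. We have
\[d(\tilde x,\tilde z)+d(\tilde z,\tilde y)=d(x,y)\le d(\tilde x,\tilde y).\]
Hence $\tilde y$ is a lift nearest to $\tilde x$, and $\tilde z\in[\tilde x,\tilde y]$. So $z$ lies on the segment found above, and $X(G)$ is uniquely geodesic.

If $x,y\in S_e$ and $\tilde x\in S_{\tilde e}$ for a lift $\tilde e$ of $e$, then the only lift of $y$ that can be closer to $\tilde x$ than $R$ is the one in $S_{\tilde e}$. Thus $S_e$ is isometrically embedded. It follows that $X(G)$ is compact, and that the natural continuous bijection onto it from the finite complex formed by the sheets is a homeomorphism. Finally, every point is within $45(1+2\eps)$ of $o$.
\end{proof}

\section{The Lion-Man game in two-dimensional spaces}\label{sec-game}

Throughout this section, $G$ is a finite graph of girth at least $8$. Let $\ell$ be the distance from $q$ to $q'$ in $S$, so that $d(q_u,q_v)=\ell$ for every edge $(u,v)$. By Lemma \ref{lemma-paths}(ii),
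\begin{equation}\label{eq-through}
q_u\in[\sigma_u(\mu),q_v].
\end{equation}
By Lemma \ref{lemma-source}, the function $d(q_v,\sigma_u(\cdot))$ is of type $(0,\lambda)$, hence decreasing. Since $\lambda-\mu\ge1$, we obtain
\begin{equation}\label{eq-lag}
d(z,q_v)\ge\ell+\min\{1,d(z,q_u)\}\qquad\text{for all } z\in J_u.
\end{equation}

The man will travel from $q_u$ to $q_v$ along edges $(u,v)$. He crosses the sheet from $q$ to $b$ and then follows the tail, which is the final part of $J_v$. Against a lion who runs straight at him, he needs no choices at all.

\begin{example}\label{ex-disc}
Let $G$ be a cycle of length $8$, oriented cyclically. Each tail is contained in the boundary of the next pentagon. So $X(G)$ consists of eight pentagons glued cyclically along arcs issuing from $o$, and it is homeomorphic to a closed disc.

Let $\gamma:\R\to X(G)$ be the periodic unit speed curve that runs through the segments $[q_u,q_v]$ in turn, visiting the points $q_v$ at the integer multiples of $\ell$. The segment that arrives at $q_u$ ends with $\sigma_u([\mu,\lambda])$. By \eqref{eq-through}, the restriction of $\gamma$ to $[n\ell-1,(n+1)\ell]$ is a geodesic for each integer $n$. Hence so is its restriction to any interval of length $1$.

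Given $D<1$, take $L_0=\gamma(0)$ and $M_i=\gamma(1+iD)$. The rules of the Lion-Man game force $L_i=\gamma(iD)$. Therefore $d(L_{i+1},M_i)=1-D$ for all $i$, and the man wins.
\end{example}

A cleverer lion, following the man along $J_u$, would gain ground by cutting the corner at $\sigma_u(\mu)$. To do so he must enter one of the sheets $S_{(u,v)}$. If there are several, the man can wait until he reaches $q_u$ and then take another one. The next lemma makes this precise, wherever the lion may be. Its use of large girth follows the argument of Aigner and Fromme \cite{AF} for graphs.

\begin{lemma}\label{lemma-escape}
Let $u$ be a vertex of $G$, and let $x\in X(G)$ satisfy $d(x,q_u)\ge1$. Then $d(x,q_v)\ge\ell+1$ for all but at most one of the edges $(u,v)$ leaving $u$.
\end{lemma}

\begin{proof}
Fix a lift $\tilde u$ of $u$ and an edge $e$ with $x\in S_e$. For each edge $(u,v)$, let $(\tilde u,\tilde v)$ be its lift at $\tilde u$, and let $x_v$ be a lift of $x$ nearest to $q_{\tilde v}$. Choose a lift $e_v$ of $e$ with $x_v\in S_{e_v}$.

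If $[x_v,q_{\tilde v}]$ contains a point $z\in J_{\tilde u}$, then \eqref{eq-lift} and \eqref{eq-lag}, the latter applied in the sheet $S_{(\tilde u,\tilde v)}$, give
\[d(x,q_v)=d(x_v,z)+d(z,q_{\tilde v})\ge\ell+\min\{1,d(x_v,q_{\tilde u})\}=\ell+1.\]

Suppose that $[x_v,q_{\tilde v}]$ misses $J_{\tilde u}$, and in particular misses $o$. By Proposition \ref{prop-tree}, the midpoint of $e_v$ lies in the component of $T\setminus\{\tilde u\}$ that contains $\tilde v$, and $e_v$ is at distance at most $3$ from $(\tilde u,\tilde v)$. If this happened for two different edges leaving $u$, we would have two distinct lifts of $e$ at distance at most $7$, contrary to \eqref{eq-girth}.
\end{proof}

\begin{theorem}\label{thm-escape}
Let $G$ be a finite graph of girth at least $8$ in which at least $k+1$ edges leave each vertex. Suppose that the man starts at a point $q_u$ of $X(G)$ and that $k$ lions start at distance at least $1$ from him. Then, in the free game with any $D>0$, he can ensure that $d(L_i^j,M_i)\ge1$ for all $i$ and $j$.
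\end{theorem}

\begin{proof}
We first describe the strategy in continuous time, against lions that follow $1$-Lipschitz curves $L^1,\dots,L^k$. Suppose that at time $n\ell$ the man is at some $q_u$, and that all lions are at distance at least $1$ from him. By Lemma \ref{lemma-escape}, there is an edge $(u,v)$ such that $d(L^j(n\ell),q_v)\ge\ell+1$ for every $j$. The man runs along $[q_u,q_v]$ with unit speed. For $0\le\tau\le\ell$, his position $M(n\ell+\tau)$ satisfies
\[d(L^j(n\ell+\tau),M(n\ell+\tau))\ge d(L^j(n\ell+\tau),q_v)-(\ell-\tau)\ge(\ell+1-\tau)-(\ell-\tau)=1.\]
So he can repeat the procedure at time $(n+1)\ell$.

In the free game, let $L^j$ traverse $[L_i^j,L_{i+1}^j]$ with constant speed during $[iD,(i+1)D]$. When the man makes step $i+1$, he knows these curves up to time $(i+1)D$. He can therefore take $M_{i+1}=M((i+1)D)$.
\end{proof}

By a theorem of Erd\H{o}s and Sachs \cite{ES}, for each $k\ge1$ there is a finite connected $(2k+2)$-regular graph $G_k$ of girth at least $8$. Orient it along an Euler circuit, so that $k+1$ edges leave every vertex. Then Theorem \ref{thm-escape} applies to $X_k=X(G_k)$. To defeat every number of lions in a single space, we join rescaled copies at a point, as was done for graphs in \cite{Geo}.

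\begin{corollary}\label{cor-infinite}
Let $Y$ be obtained from the spaces $(X_k,d/k)$, $k\ge1$, by identifying their points $o$. Then $Y$ is compact, uniquely geodesic and of topological dimension two. For every $k\ge1$ and $D<1/k$, the man wins the free game with $k$ lions in $Y$ from suitable starting points.
\end{corollary}

\begin{proof}
The pieces are compact and their diameters tend to $0$, so $Y$ is compact. A geodesic can pass from one piece to another only through $o$, so $Y$ is uniquely geodesic. Its dimension is two by the countable sum theorem \cite[Chapter III]{HW}.

The retraction of $Y$ onto $X_k$ that sends all other pieces to $o$ is nonexpansive. Let the lions start at $o$ and the man at a point $q_u\in X_k$. He stays in $X_k$ and plays the strategy from Theorem \ref{thm-escape} against the images of the lions under this retraction. Then, in $Y$, we have $d(L^j_i,M_i)\ge1/k$, and so $d(L^j_{i+1},M_i)\ge1/k-D$ for all $i,j$.
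\end{proof}

Theorem \ref{mainthm} now follows from Theorem \ref{thm-unique}, Example \ref{ex-disc}, Theorem \ref{thm-escape} and Corollary \ref{cor-infinite}. Its last assertion holds because every compact uniquely geodesic space has the fixed point property for continuous mappings \cite[Theorem 3.5]{LNP}.

We close the section by observing that the dimension cannot be lowered.

\begin{proposition}\label{prop-dim}
In a compact uniquely geodesic space of topological dimension at most one, the lion always wins the Lion-Man game.
\end{proposition}

\begin{proof}
In a compact metric space of dimension at most one, every continuous mapping from a closed subset to the circle extends to the whole space \cite[Chapter VI]{HW}. A simple closed curve would thus be a retract of our space, which is impossible because the space is contractible. A geodesic space without simple closed curves is an $\R$-tree. It is therefore strongly convex, and \cite[Theorem 1.1]{LNP} applies.
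\end{proof}

\section{The free game and planar sets}\label{sec-planar}

In this section $A$ is a compact uniquely geodesic space with more than one point, identified topologically with a subset of $\mathbb{C}$. Aigner and Fromme \cite{AF} showed that one pursuer can guard a shortest path by following the image of the evader under a retraction onto it. We let the lion guard a geodesic that slowly sweeps the whole of $A$.

\begin{lemma}\label{lemma-sweep}
There is a continuous $c:[0,1]\to A$ with $c(0)=c(1)$ such that the segments $\Gamma_\theta=[c(0),c(\theta)]$ have the following property. If $M:[\tau_0,\tau_1]\to A$ and $\theta:[\tau_0,\tau_1]\to[0,1]$ are continuous, $\theta(\tau_0)=0$ and $\theta(\tau_1)=1$, then $M(\tau)\in\Gamma_{\theta(\tau)}$ for some $\tau$.
\end{lemma}

\begin{proof}
The set $A$ is a contractible, locally connected continuum. Its complement in the Riemann sphere is connected by Alexander duality, and it is simply connected because $A$ is connected. By Carath\'eodory's theorem, the Riemann mapping onto a simply connected domain with locally connected complement extends continuously to the boundary \cite[Theorem 17.14]{Mil}. Hence there is a continuous $\psi:\{|\zeta|\ge1\}\to\mathbb{C}$ that maps $\{|\zeta|>1\}$ conformally onto $\mathbb{C}\setminus A$, tends to $\infty$ at $\infty$, and maps the unit circle into $A$. Put $c(\theta)=\psi(e^{2\pi i\theta})$.

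Consider the path that goes radially from $1$ to $2$, then counterclockwise through the angle $2\pi\theta$ along $\{|\zeta|=2\}$, and then radially to $e^{2\pi i\theta}$. Its image under $\psi$, followed by the geodesic from $c(\theta)$ to $c(0)$, is a loop $\Lambda_\theta$. This loop depends continuously on $\theta$ and meets $A$ exactly in $\Gamma_\theta$.

If the conclusion failed, the winding number of $\Lambda_{\theta(\tau)}$ around $M(\tau)$ would be defined for all $\tau$, hence constant. But it is $0$ for $\tau=\tau_0$. For $\tau=\tau_1$ it is nonzero, since the Jordan curve $\psi(\{|\zeta|=2\})$ surrounds $A$.
\end{proof}

\begin{theorem}\label{thm-one-lion}
One lion suffices in every compact uniquely geodesic space that is homeomorphic to a subset of the plane.
\end{theorem}

\begin{proof}
We may assume that the space is $A$ as above. For $x\in A$, let $R_\theta(x)$ be the point of $\Gamma_\theta$ at distance $\min\{d(c(0),x),d(c(0),c(\theta))\}$ from $c(0)$. Then $R_\theta$ is a nonexpansive retraction onto $\Gamma_\theta$, and $R_\theta(x)$ is jointly continuous in $\theta$ and $x$. Fix $\eta\in(0,D)$ and choose $N$ such that
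\begin{equation}\label{eq-close}
d(R_\theta(x),R_{\theta'}(x))\le\eta\qquad\text{whenever } x\in A \text{ and } |\theta-\theta'|\le1/N.
\end{equation}
We show that, from any position, the lion can achieve $d(L_{i+1},M_i)\le2\eta$ in finitely many steps. Repeating this with $\eta\to0$, he wins.

We claim that he can produce indices $i_0<i_1<\dots<i_N$ such that $L_{i_n+1}=R_{n/N}(M_{i_n})$ for $0\le n\le N$ and
\begin{equation}\label{eq-guard}
d(L_{i+1},R_{n/N}(M_i))\le\eta\qquad\text{for } 1\le n\le N \text{ and } i_{n-1}\le i\le i_n.
\end{equation}
Since $R_0$ is constant, he obtains $i_0$ by walking to $c(0)$. Suppose that $m=i_{n-1}$ has been obtained, and put $y_i=R_{n/N}(M_i)$. Then $d(y_i,y_{i+1})\le D$ for all $i$, and $d(L_{m+1},y_m)\le\eta$ by \eqref{eq-close}.

The lion takes as $L_{m+2}$ the point of $[y_m,y_{m+1}]$ at distance $\min\{D-\eta,d(y_m,y_{m+1})\}$ from $y_m$. This move is legal, it brings him onto $\Gamma_{n/N}$, and $d(L_{m+2},y_{m+1})\le\eta$. From then on, he moves from $L_i$ towards $y_i$ by $\min\{D,d(L_i,y_i)\}$, so that $d(L_{i+1},y_i)$ does not increase. If $L_{i+1}\ne y_i$, then $y_{i+1}$ is either within $D$ of $L_{i+1}$, or on the same side of $L_{i+1}$ in $\Gamma_{n/N}$ as $y_i$. Thus, until $L_{i+1}=y_i$, the lion makes steps of length $D$ in one direction along a bounded segment. So this equality eventually holds, which defines $i_n$ and proves the claim.

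Now let $M$ be the curve that traverses $[M_i,M_{i+1}]$ with constant speed during $[i,i+1]$. Let $\theta$ be affine on each $[i_{n-1},i_n]$, with $\theta(i_n)=n/N$. By Lemma \ref{lemma-sweep}, there are $n$, $i$ and $\tau\in[i,i+1]\subseteq[i_{n-1},i_n]$ such that $z=M(\tau)$ belongs to $\Gamma_{\theta(\tau)}$. Writing $R=R_{n/N}$, we have $d(R(z),z)\le\eta$ by \eqref{eq-close}. Together with \eqref{eq-guard}, this gives
\begin{align*}
d(L_{i+1},M_{i+1})&\le d(L_{i+1},R(M_i))+d(R(M_i),R(z))+d(R(z),z)+d(z,M_{i+1})\\
&\le2\eta+d(M_i,z)+d(z,M_{i+1})\le D+2\eta.
\end{align*}
So the inequality $d(L_{i+1},M_{i+1})\le D+2\eta$ occurs before the sweep is over, whatever the man does. The first time it occurs, the lion abandons the sweep and jumps towards $M_{i+1}$. Then $d(L_{i+2},M_{i+1})\le2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-planar}]
The equivalence of (i) and (ii) is \cite[Theorem 3.5]{LNP}, and (i) implies (iii) by Theorem \ref{thm-one-lion}. If $A$ is not compact, then it contains a geodesic ray, that is, the image of a distance-preserving mapping $\gamma:[0,\infty)\to A$ (see \cite[Theorem 2.5]{LNP}). Take $L_0=\gamma(0)$ and $M_i=\gamma((i+2)D)$. However the lion moves, $d(L_{i+1},M_i)\ge D$ for all $i$, so (iii) fails.
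\end{proof}

Our construction depends on the corners of the $\ell_1$ norm. We do not know whether one lion suffices in every compact uniquely geodesic space that is $\CAT(K)$ for some $K>0$, with no restriction on the diameter.

\end{document}
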